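# Which Norms Admit Subquadratic Approximate Clustering?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Euclidean space, agglomerative clusters and minimum spanning trees can be $(1+\epsilon)$-approximated in time $\mathrm{poly}(d)\,n^{2-\gamma}$, where $\gamma>0$ is independent of the dimension $d$. We ask which other norms allow this. For every fixed finite $p\ge1$ we obtain randomized time $\tilde O(dn^{2-\gamma})$ in $\ell_p$, and $(1+\epsilon)$-approximate nearest neighbor search with polynomial space and query time $\tilde O(d)$. More generally, we treat every symmetric norm in which a bounded number of disjoint copies of any vector at least doubles its length. Here clustering takes time $\tilde O(dn^{2-\gamma}+n^{3/2}d^{O(\log\log d)})$.

For efficiently computable norms that depend only on the distribution of the coordinates, and assuming the Orthogonal Vectors Hypothesis, this growth condition is also necessary. Without it, approximating agglomerative clustering within any factor below 3 takes nearly quadratic time. Under the same hypothesis, among the corresponding norms of the singular values of a matrix, only the Frobenius norm admits subquadratic agglomerative clustering for every $\epsilon$.

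## 1 Introduction

A clustering rule starts from a notion of distance, and the right distance depends on the data. Borodin, Ostrovsky and Rabani [11] showed that three graph-theoretic rules can be applied to $n$ points of a high dimensional Euclidean space without measuring most of the distances:

- *Agglomerative clustering.* Given $\Delta$, output the components of a graph that joins all pairs within distance $\Delta$ and no pair beyond $c\Delta$. Here $c$ is the approximation factor.
- *Sparse partitions.* Given $r$, output $O(\log n)$ classes of clusters of diameter $O(r\log n)$. Clusters of one class must be more than $r$ apart, and the $r$-neighborhood of each input point must lie in some cluster.
- *MST-clustering.* Compute a spanning tree whose length is within a factor $c$ of the minimum, and remove its long edges.

For $c=1+\epsilon$ their algorithms run in time $\tilde O(d^2n^{2-\gamma})$, where $\gamma$ depends only on $\epsilon$. They rest on the nearest neighbor structure of Kushilevitz, Ostrovsky and Rabani [17], and also work in $\ell_1$. The value of $\gamma$ was later improved [13, 1].

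The method needs short sketches from which distances can be estimated, and these do not exist in $\ell_p$ for any $p>2$ [9]. To our knowledge, all previous subquadratic algorithms and polynomial-space nearest neighbor structures for these norms have approximation factor bounded away from 1. Known factors include $2^{O(p)}$ [8], $O(p)$ [3], and a large absolute constant [7]; see [16] for recent work. For general symmetric norms, Andoni et al. [4] obtain $(\log\log n)^{O(1)}$.

We show that the factor $1+\epsilon$ is governed by a simple property. Call a symmetric norm *$k$-growing* if $k$ disjoint copies of a vector always have at least twice its length. This is a finite dimensional form of having finite upper Boyd index [19]. The $\ell_p$, Lorentz $\ell_{p,q}$ and weak $\ell_p$ norms have the property for finite $p$, with $k$ independent of $d$. The $\ell_\infty$ and subgaussian norms do not.

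For every $k$-growing norm we give a $(1+\epsilon)$-approximate nearest neighbor structure with preprocessing time $n^{O(1)}d^{O(\log\log d)}$ and query time $\tilde O(dn^\tau)$, for any fixed $\tau>0$ (Theorem 10). We then solve all three clustering problems in time $\tilde O(dn^{2-\gamma}+n^{3/2}d^{O(\log\log d)})$, with $\gamma=\epsilon^{O(\log k)}$ (Theorem 12). This is subquadratic up to dimension $n^{\Omega(1/\log\log n)}$. For $\ell_p$, and for Orlicz norms of polynomial growth, the dependence on $d$ is nearly linear and the query time is $\tilde O(d)$.

Our lower bounds concern efficiently computable norms that depend only on the empirical distribution of the coordinates, and they assume the Orthogonal Vectors Hypothesis. If such a norm is not $k$-growing for any $k$, then no factor below 3 is attainable in subquadratic time for agglomerative clustering or bichromatic closest pair (Theorem 15). So in this class the threshold is either 1 or at least 3. For the corresponding matrix norms, the threshold is 1 only for the Frobenius norm (Theorem 16). In particular $\ell_p$ is easy, while the Schatten $p$-norm is hard for every $p\ne2$. A similar contrast appears in the statistical query bounds of [18].

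The algorithm has three ingredients. First, it suffices to estimate distances with *additive* error inside a ball, because we can repeatedly move the origin to the best point found so far. Recentering of this kind is used for $\ell_p$ in [8]. Second, we group coordinates by magnitude, as in [10, 4], and show that inside a ball a growing norm is determined by $O(\log d)$ Euclidean inner products, each needed only to constant accuracy.

Tabulating all these inner products for $m$ points would take space $m^{O(\log d)}$, and $\gamma$ would then vanish as $d$ grows. The third ingredient is a structure whose exponent *does not depend on the number of inner products*. It learns the query by perceptron updates [20], and uses sketches only to locate the few points on which its predictions fail. Related ideas are the recentering of dense clusters in [5], the data-dependent protocol trees of [2], and Indyk's structure for product metrics [15], which loses a factor $O(\log\log n)$ in the approximation.

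## 2 Preliminaries

A norm on $\mathbb R^d$ is *symmetric* if it is unchanged by permuting coordinates and changing their signs. Such a norm is monotone in the absolute values of the coordinates. We write $z1_I$ for $z$ with the coordinates outside $I$ set to zero.

If $k|\operatorname{supp}z|\le d$, let $z^{(k)}\in\mathbb R^d$ consist of $k$ disjointly supported copies of $z$. The norm is *$k$-growing*, for an integer $k\ge2$, if $\|z^{(k)}\|\ge2\|z\|$ whenever $z^{(k)}$ is defined.

An *Orlicz norm of exponent $p$* has the form $\|z\|=\inf\{r>0:\sum_iG(|z_i|/r)\le1\}$. Here $G$ is convex and strictly increasing, $G(0)=0$, and $G(\lambda t)\le\lambda^pG(t)$ for all $\lambda\ge1$. The choice $G(t)=t^p$ gives $\ell_p$.

We count arithmetic operations on reals, square roots, Gaussian samples, and evaluations of the norm or of $G$. The parameters $k$, $p$ and $\epsilon,\tau\in(0,1/2]$ are fixed, and hidden constants may depend on them. Constants in exponents that display these parameters, such as $\epsilon^{O(\log k)}$, are absolute. The notation $\tilde O$ hides powers of $\log(nd)$.

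**Lemma 1.** Let the norm be $k$-growing. Suppose that for each $t\ne0$, the set $I$ contains at most a $k^{-j}$ fraction of $\{i:y_i=t\}$. Then $\|y1_I\|\le2^{-j}\|y\|$.

**Proof.** The vector $y$ contains $k^j$ disjoint copies of $y1_I$. Apply the definition $j$ times. ■

We use the sign sketches of [12] in the following form.

**Lemma 2.** Let $\|u\|_2=1$ and $\|v\|_2\le1$. Let $g_1,\dots,g_T$ be independent standard Gaussian vectors, and put $\xi_i=\operatorname{sign}\langle g_i,u\rangle$. Then
$$\mathrm{est}(\xi,v)=\frac{\sqrt{\pi/2}}{T}\sum_{i=1}^T\xi_i\langle g_i,v\rangle$$
differs from $\langle u,v\rangle$ by more than $\beta$ with probability at most $2e^{-\Omega(\beta^2T)}$.

**Proof.** Splitting $v$ along $u$ and $u^\perp$ gives $\mathrm E[\xi_i\langle g_i,v\rangle]=\sqrt{2/\pi}\,\langle u,v\rangle$. The terms are independent, and they are subgaussian because their absolute values are $|\langle g_i,v\rangle|$. ■

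In the *Orthogonal Vectors* problem we are given two families of $n$ subsets of a universe of size $b\log n$, and must decide whether some set of the first family is disjoint from some set of the second. The *Orthogonal Vectors Hypothesis* (OVH) says that for each $\gamma>0$ there is a $b$ for which no randomized algorithm does this in time $O(n^{2-\gamma})$. It follows from the randomized Strong Exponential Time Hypothesis [22]. We assume it in the model in which the algorithms run. We need the following protocol of Rubinstein [21].

**Lemma 3.** For $2\le T\le U$ there is a polynomial-time protocol for disjointness of two subsets of $[U]$, held by Alice and Bob, of the following form. Merlin sends Alice $O(U\log T/T)$ bits. Alice and Bob then toss shared coins, Bob sends Alice $O(T\log T)$ bits, and Alice decides. If the sets are disjoint, some message of Merlin makes her always accept. Otherwise, for every message, she accepts with probability at most $1/2$.

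## 3 Searching with Many Attributes

In this section a *query* is a list of $K$ *attributes* $u_1,\dots,u_K\in\mathbb R^D$ of Euclidean length at most 1. By adding a coordinate we may assume that each length is exactly 1.

There are $m\ge2$ *items*. Each item has at most $N$ *tests*. A test is a pair $(j,v)$ with $\|v\|_2\le1$, and its *value* is $\langle u_j,v\rangle$. Each item also has an arbitrary *rule*, which receives one number per test and accepts or rejects.

Fix a tolerance $\theta\in(0,1]$. A list of numbers is *close* if every number is within $\theta$ of the value of its test. An item is *sure* if its rule accepts all close lists, and *plausible* if it accepts at least one. The task is to return a plausible item whenever a sure item exists.

**Notation.** A *guess* is a list $c=(c_1,\dots,c_K)$ of vectors. Its *prediction* for the test $(j,v)$ is $\langle c_j,v\rangle$. The test is *mispredicted* if $|\langle u_j-c_j,v\rangle|>\theta/2$. Set
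$$M=\lceil4K/\theta^2\rceil,\qquad R=\left\lceil\big(8N(M+\log_2m+1)\big)^{1/\tau}\right\rceil,\qquad h=\frac{\log m}{\log R}.$$
Choose $T=O(\theta^{-2}\log R)$ so that the estimate of Lemma 2 errs by more than $\theta/4$ with probability at most $R^{-3}$.

**The algorithm.** We build a tree. Every node has a nonempty set $S$ of items and a guess $c$. At the root, $S$ contains all items and $c=0$. Using fresh randomness, each node stores:

- a *favorite*, which is any item of $S$ whose rule accepts the predictions of $c$, if there is one;
- a list $\Lambda$ consisting of the favorite and $R^3$ independent uniform samples from $S$;
- Gaussian vectors $g_1,\dots,g_T$.

A node has children of two kinds.

*Correction children.* For each test $(j,v)$ of an item of $\Lambda$, and each sign, there is a child with the same $S$ and with $c_j$ replaced by $c_j\pm(\theta/2)v$. These children are omitted if the path from the root already has $M$ corrections.

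*Filter children.* For $j\in[K]$ and $\xi\in\{\pm1\}^T$, let $S_{j,\xi}$ be the set of items of $S$ that have a test $(j,v)$ with
$$|\mathrm{est}(\xi,v)-\langle c_j,v\rangle|>3\theta/4.$$
If $0<|S_{j,\xi}|\le|S|/R$, there is a child with set $S_{j,\xi}$ and the same guess $c$.

A query runs the procedure of Figure 1 from the root.

```
SEARCH(node):
    If some test (j,v) of an item of Λ is mispredicted:
        SEARCH the correction child for (j,v) with the sign of <u_j - c_j, v>;
    Else if the node has a favorite:
        Output it and halt;
    Else for each j = 1,...,K:
        ξ ← (sign<g_1,u_j>, ..., sign<g_T,u_j>);
        SEARCH the filter child (j,ξ), if it exists.
```

Figure 1: The search procedure.

**Correctness.** Filter children inherit the guess. This is what bounds the number of corrections along a whole path.

**Claim 4.** A path followed by a query has at most $M$ corrections and at most $h$ filters. The query never needs an omitted correction child.

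**Proof.** The sum $\sum_j\|u_j-c_j\|_2^2$ equals $K$ at the root. A correction lowers it by
$$\theta\,|\langle u_j-c_j,v\rangle|-\theta^2\|v\|_2^2/4>\theta^2/4.$$
A filter leaves this sum unchanged and divides $|S|$ by at least $R$. ■

**Claim 5.** Every output is plausible. If a fixed query has a sure item $y$, there is an output with probability at least $1/2$.

**Proof.** A favorite is output only when none of its tests is mispredicted. Its predictions then form a close list that its rule accepts.

For the second statement we follow one path whose sets contain $y$. Condition on reaching a node with $y\in S$; the randomness of this node is still fresh. A correction keeps $y$ in the set, and an output ends the search. So consider the third case of Figure 1.

There is no favorite, so the rule of $y$ rejects the predictions. Since $y$ is sure, it has a test $(j,v)$ with $|\langle u_j-c_j,v\rangle|>\theta$. Choose this test before exposing the randomness of the node. Call an estimate *bad* if it errs by more than $\theta/4$, and consider three events.

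1. At least an $R^{-2}$ fraction of $S$ has a mispredicted test, but $\Lambda$ contains no such item. This has probability at most $e^{-R}\le1/R$.
2. The estimate for $(j,v)$ is bad. This has probability at most $R^{-3}$.
3. More than a $1/(2R)$ fraction of $S$ has a bad estimate. The expected fraction is at most $NR^{-3}\le R^{-2}$, so this has probability at most $2/R$.

Suppose none of them occurs, and let $\xi$ be the sketch of $u_j$. Then $y\in S_{j,\xi}$. Every member of $S_{j,\xi}$ has a mispredicted test or a bad estimate, so
$$|S_{j,\xi}|\le\left(R^{-2}+\tfrac1{2R}\right)|S|\le|S|/R.$$
Hence this child exists, and the path continues. By Claim 4 the total probability of failure is at most $4(M+h+1)/R\le1/2$. ■

**Analysis.** A node has at most $2N(R^3+1)\le R^5$ correction children and at most $K2^T=R^{O(1/\theta^2)}$ filter children. A path is specified by the order of its two kinds of steps and by the child taken at each step. So the number of nodes is at most
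$$2^{M+h+1}R^{5M}R^{O(h/\theta^2)}=R^{O(M)}m^{O(1/\theta^2)}.$$
Building one node takes $Dm\,R^{O(1/\theta^2)}$ operations and $m$ rule evaluations. Since $(\ln m)^i\le i!\,m$ for every integer $i\ge0$, we have $R^{O(M)}\le m\,(2NK)^{O(K)}$, where the last constant depends on $\theta$ and $\tau$.

A query branches only at filters, and then in at most $K\le R^\tau$ ways. It therefore visits at most $(M+h+1)K^h$ nodes, and $K^h\le m^\tau$. Each visit costs $O(D(NR^3+KT))$.

**Theorem 6.** For fixed $\theta$ and $\tau$, the search problem can be solved with success probability $1/2$ per query. Preprocessing takes $D\,m^{O(1/\theta^2)}(2NK)^{O(K)}$ operations and rule evaluations, and the constant in the exponent of $m$ is absolute. A query takes time $Dm^\tau(2NK\log m)^{O(1)}$. If $K=1$, the factor $m^\tau$ is absent.

## 4 Nearest Neighbors in Symmetric Norms

In this section we scale the norm so that $\|e_1\|=1$. Then $\|z\|_\infty\le\|z\|\le\|z\|_1$.

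A *$\delta$-estimator* expresses distances in the unit ball in the terms of Section 3. It assigns to each $x$ in the unit ball a *label* and $K$ attributes. For each label and each $y$ in the unit ball, it specifies at most $N$ tests and a function $f$. When the label is that of $x$, we require $f$ to be within $\delta$ of $\|x-y\|$ on every close list.

**Notation.** Let $\delta\le1/2$ and $\alpha=\delta/12$. In both $x$ and $y$, replace the coordinates of magnitude below $\alpha/d$ by zero. Round the others towards zero to numbers $\pm(1+\alpha)^{-j}$. Each vector moves by at most $2\alpha$ and stays in the unit ball. From now on $x$ and $y$ denote the rounded vectors.

The set $\mathcal V$ of possible nonzero values has size $O(\log d)$. For $s,t\in\mathcal V$ put
$$X_s=\{i:x_i=s\},\qquad Y_t=\{i:y_i=t\},\qquad n_{st}=|X_s\cap Y_t|.$$
Call $s$ and $t$ *comparable* if $\alpha\le|s/t|\le1/\alpha$. Each value is comparable to at most $w=O(\alpha^{-1}\log(1/\alpha))$ values.

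Let $\Pi$ be a set of comparable pairs. We form a vector $z_\Pi$ from $x-y$ as follows. Whenever $x_i,y_i\ne0$ and $(x_i,y_i)\notin\Pi$, replace the entry $x_i-y_i$ by the two entries $x_i$ and $-y_i$. Up to signs, order and zeros, $z_\Pi$ has
$$\begin{aligned}
&n_{st}&&\text{entries } s-t,\text{ for each }(s,t)\in\Pi;\\
&|X_s|-\textstyle\sum_{t:(s,t)\in\Pi}n_{st}&&\text{entries } s,\text{ for each } s;\\
&|Y_t|-\textstyle\sum_{s:(s,t)\in\Pi}n_{st}&&\text{entries } t,\text{ for each } t.
\end{aligned}\tag{1}$$
This vector may have more than $d$ entries. An Orlicz norm extends to longer vectors by its formula. Any other symmetric norm extends by keeping the $d$ largest magnitudes. Both extensions are symmetric norms.

**Claim 7.** Let $I$ be the set of $i$ for which $(x_i,y_i)$ is a comparable pair outside $\Pi$. Then $\|z_\Pi\|$ and $\|x-y\|$ differ by at most $4\alpha+2\|y1_I\|$.

**Proof.** Let $I_1=\{i:0<|x_i|<\alpha|y_i|\}$ and $I_2=\{i:0<|y_i|<\alpha|x_i|\}$. By monotonicity, $\|x1_{I_1}\|$ and $\|y1_{I_2}\|$ are at most $\alpha$. Put
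$$z'=(x-x1_{I_1})-(y-y1_{I_2}-y1_I).$$
Then $z'$ is within $2\alpha+\|y1_I\|$ of $x-y$. Up to signs and order, $z_\Pi$ is $z'$ with the nonzero entries of the three removed vectors appended. So $\|z_\Pi\|$ is within the same amount of $\|z'\|$. ■

**Lemma 8.** A $k$-growing norm has a $\delta$-estimator with $K,N=O(\log d)$, $D=d$, tolerance $\theta=\delta^{O(\log k)}$, and $d^{O(\log\log d)}$ labels.

**Proof.** Set
$$\eta=k^{-\lceil\log_2(2/\alpha^2)\rceil},\qquad W=w/\eta,\qquad\theta=\eta/(6w\sqrt W).$$
By Lemma 1, if we keep at most an $\eta$ fraction of the occurrences of each value in $x$, or in $y$, the resulting vector has norm at most $\alpha^2/2$.

Set at most an $\eta$ fraction of each $X_s$ to zero, so that $|X_s|$ becomes $0$ or a number $\lceil(1+\eta)^j\rceil$. This moves $x$ by at most $\alpha$, and we keep the same notation for the new vector. The label is the list of the sizes $|X_s|$. There are $O(\log d)^{|\mathcal V|}=d^{O(\log\log d)}$ labels. The attributes are $u_s=1_{X_s}/\sqrt{|X_s|}$, with $u_s=0$ if $X_s$ is empty.

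Let $\Pi$ consist of the comparable pairs with $0<|Y_t|\le W|X_s|$. It depends only on $y$ and the label. For each $(s,t)\in\Pi$ we use the test
$$\big(s,\;1_{Y_t}/\sqrt{W|X_s|}\big),\qquad\text{whose value is }\frac{n_{st}}{\sqrt W\,|X_s|}.$$
The set $I$ of Claim 7 contains at most a $w/W=\eta$ fraction of each $Y_t$. So $\|z_\Pi\|$ is within $6\alpha$ of $\|x-y\|$.

Given a close list, multiply the number for $(s,t)$ by $\sqrt W|X_s|$ and round to the nearest integer $\hat n_{st}$. Since $n_{st}$ is an integer, rounding at most doubles the error. Thus
$$|\hat n_{st}-n_{st}|\le2\theta\sqrt W|X_s|=\eta|X_s|/(3w).$$
Build $\hat z$ from (1) using the numbers $\hat n_{st}$, replacing negative multiplicities by zero, and let $f=\|\hat z\|$.

A unit of error in $\hat n_{st}$ affects at most three entries, each of magnitude at most $2|s|/\alpha$. Charge these entries to $s$. At most $\eta|X_s|$ entries are charged to each $s$. So the entries by which the multisets $\hat z$ and $z_\Pi$ differ form a vector of norm at most $(2/\alpha)(\alpha^2/2)=\alpha$. Both $\|\hat z\|$ and $\|z_\Pi\|$ lie between the norm of their common part and that norm plus $\alpha$.

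The total error, including the initial rounding, is at most $4\alpha+\alpha+6\alpha+\alpha=\delta$. ■

For Orlicz norms a single attribute suffices.

**Lemma 9.** An Orlicz norm of exponent $p$ has a $\delta$-estimator with $K=1$, $N=O(1)$, $D=\tilde O(d)$, tolerance $\theta=\delta^{O(p)}$, and $O(1)$ labels.

**Proof.** Let $\Pi$ contain all comparable pairs, and let $z=z_\Pi$. By Claim 7, $\|z\|$ is within $4\alpha$ of $\|x-y\|$. Also $\|z\|\le2$, because $z$ is a difference of rearrangements of $x$ and $y$.

Let $r$ range over the multiples of $\alpha$ in $(0,3]$. Write $\Gamma_r(z)=\sum_iG(|z_i|/r)$ and
$$H_r(s,t)=G(|s-t|/r)-G(|s|/r)-G(|t|/r).$$
By (1),
$$\Gamma_r(z)=\Gamma_r(x)+\Gamma_r(y)+\sum_{(s,t)\in\Pi}n_{st}H_r(s,t).$$
The last sum equals $\langle u,v_r\rangle$ for the following vectors indexed by $[d]\times\mathcal V$:
$$u(i,s)=\sqrt{G(|s|)}\ \text{ if }x_i=s,\qquad v_r(i,s)=\frac{H_r(s,y_i)}{\sqrt{G(|s|)}}\ \text{ if }(s,y_i)\in\Pi,$$
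with all other entries zero.

We have $\|u\|_2^2=\Gamma_1(x)\le1$. For comparable $s,t$ we have $|H_r(s,t)|\le2(2/\alpha^2)^pG(|t|)$ and $G(|s|)\ge\alpha^pG(|t|)$. Since $\Gamma_1(y)\le1$,
$$\|v_r\|_2^2\le V^2:=4w(2/\alpha^2)^{2p}\alpha^{-p}.$$

The attribute is $u$, the test vectors are $v_r/V$, and $\theta=\alpha/(8V)$. The label records each $\Gamma_r(x)\in[0,\alpha^{-p}]$ to within $\alpha/8$. A close list therefore gives an estimate of each $\Gamma_r(z)$ with error at most $\alpha/4$.

Let $f$ be the least $r$ whose estimate is at most 1, or 3 if there is none. By convexity, $r\ge\|z\|+\alpha$ implies $\Gamma_r(z)\le1-\alpha/3$, and $r\le\|z\|-\alpha$ implies $\Gamma_r(z)\ge1+\alpha/3$. So $f$ is within $2\alpha$ of $\|z\|$. The total error is at most $10\alpha\le\delta$. ■

**The algorithm.** Let $P$ be a set of $n$ points, and take $\delta=\epsilon/50$. Call a power of two $\lambda$ a *scale of* $y_0\in P$ if
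$$\|y-y_0\|\le\lambda\le4\|y-y_0\|/\delta\quad\text{for some }y\in P.$$
Each point has $O(n)$ scales.

For each $y_0$, each scale $\lambda$ of $y_0$, each label, and each multiple $r$ of $\delta$ in $(0,1]$, build $O(\log n)$ independent structures of Theorem 6. Their items are the vectors $(y-y_0)/\lambda$, for $y\in P$, that lie in the unit ball. An item's rule accepts if $f\le r$. Also sort $P$ by its inner product with a Gaussian vector $g$.

Given a query $x$, start from the point $y_0$ minimizing $|\langle g,x-y_0\rangle|$. Repeat the following step $O(\log(nd))$ times:

1. Put $\rho=\|x-y_0\|$, and stop if $\rho=0$. Let $\lambda$ be the power of two in $[2\rho,4\rho)$.
2. If $\lambda$ is a scale of $y_0$, search for $(x-y_0)/\lambda$ in the structures for its label, for all $r$.
3. Replace $y_0$ by the point nearest to $x$ among $y_0$ and the outputs.

**Correctness.** Let $y^*$ be a nearest neighbor of $x$, at distance $\rho^*$. With probability at least $0.9$, we have $|\langle g,x-y^*\rangle|\le3\|x-y^*\|_2$, and every $y\in P$ satisfies $|\langle g,x-y\rangle|\ge\|x-y\|_2/(10n)$. In that case the starting point has $\rho\le30nd\rho^*$.

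For a fixed $x$, the algorithm can make only $O(n^2)$ different searches, one for each triple $(y_0,\lambda,r)$. By a union bound, we may assume that each of them succeeds in at least one of its $O(\log n)$ copies.

We claim that a step replaces $\rho$ by at most $\rho^*+12\delta\rho$. If $\|y^*-y_0\|<\delta\rho$, then already $\rho\le\rho^*+\delta\rho$. Otherwise $\delta\rho\le\|y^*-y_0\|\le2\rho$, so $\lambda$ is a scale of $y_0$ and $y^*$ is an item. Take $r\in[\rho^*/\lambda+\delta,\ \rho^*/\lambda+2\delta]$. Then $y^*$ is sure, and the distance from $x$ to any plausible item is at most
$$(r+\delta)\lambda\le\rho^*+3\delta\lambda\le\rho^*+12\delta\rho.$$
This proves the claim. After $i$ steps, $\rho\le\rho^*/(1-12\delta)+2^{-i}\cdot30nd\rho^*$, which is at most $(1+\epsilon)\rho^*$ at the end.

**Analysis.** There are $\tilde O(n^2)$ structures per label, and a query searches $\tilde O(1)$ of them. Computing a label with its attributes, the tests of an item, or a value of $f$ takes $\tilde O(d)$ operations. Substituting Lemmas 8 and 9 into Theorem 6 gives the following.

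**Theorem 10.** There are $(1+\epsilon)$-approximate nearest neighbor structures for $n$ points of $\mathbb R^d$, correct with probability at least $2/3$ on each query, with these bounds.

1. For a $k$-growing symmetric norm, preprocessing time and space are $n^Cd^{O(\log\log d)}$, where $C=\epsilon^{-O(\log k)}$. The query time is $\tilde O(dn^\tau)$.
2. For an Orlicz norm of exponent $p$, including $\ell_p$, preprocessing time and space are $\tilde O(dn^C)$, where $C=\epsilon^{-O(p)}$. The query time is $\tilde O(d)$.

## 5 Agglomerative Clustering, Sparse Partitions and MST

As in [11], we pay for the large exponent $C$ by working with small blocks.

**The algorithm.** Divide $P$ into blocks of about $m=n^{1/(2C)}$ points. At any time some points are *free*. Each block keeps $O(\log n)$ copies of the structure of Theorem 10, with $\tau=1/2$, on its free points. Whenever these points change, the copies are rebuilt with fresh randomness.

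To query the free set, we query every block and take the best answer. All our queries are points of $P$. So, with high probability, every block ever built answers all possible queries correctly.

The operation EXTRACT$(x,\Delta)$ repeatedly queries $x$ and removes the answer from the free set, for as long as the answer is within $(1+\epsilon)\Delta$ of $x$. It removes every free point within $\Delta$ of $x$, and none beyond $(1+\epsilon)\Delta$.

*Agglomerative clustering.* Start with all points free. Remove a free point and start a cluster with it. Apply EXTRACT$(\cdot,\Delta)$ once to each point of the cluster, adding the removed points to the cluster and recording the edges used. Repeat until no point is free.

*MST.* We use the sequence of thresholds of [11]. Let $\Delta_0$ be the largest distance from some fixed input point. Run agglomerative clustering with thresholds $\Delta_0(1+\epsilon)^{-i}$, down to the first one below $\epsilon\Delta_0/n$. Return a minimum spanning tree of the graph $H$ of recorded edges.

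*Sparse partitions.* We grow regions as in [6], producing one class per phase. At the start of a phase all points are free, and the *candidates* are the points whose $r$-neighborhoods have not yet been covered. While a candidate $x$ remains:

1. Remove $x$ and put $B_0=\{x\}$. Obtain $B_{i+1}$ from $B_i$ by applying EXTRACT$(\cdot,r)$ to the newest points of $B_i$.
2. Stop at the first $i\in\{0,3,6,\dots\}$ for which $B_{i+3}$ has at most twice as many points, and at most twice as many candidates, as $B_i$.
3. Output $B_{i+1}$, and mark the candidates in $B_i$ as covered. Free $B_{i+3}\setminus B_{i+2}$ again. The points of $B_{i+3}$ cease to be candidates in this phase.

*Closest pairs.* For the closest pair, remove each point in turn and query it. For the bichromatic closest pair, let the blue points be free and query the red ones.

**Correctness.**

**Claim 11.** If all queries are answered correctly, these procedures produce a $(1+\epsilon)$-approximate agglomerative clustering, a $(1+\epsilon)^3$-approximate MST, and a sparse partition.

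**Proof.** Every recorded edge has length at most $(1+\epsilon)\Delta$. When a cluster is completed, no free point is within $\Delta$ of it. This proves the first statement.

Let $\kappa(t)$ be the number of components formed by the pairs within distance $t$. The minimum spanning tree has length $\int_0^\infty(\kappa(t)-1)\,dt$, and this is at least $\Delta_0$. For $t\ge\epsilon\Delta_0/n$, the edges of $H$ of length at most $(1+\epsilon)^2t$ form at most $\kappa(t)$ components. The same integral formula for $H$ bounds the length of the output by $(1+\epsilon)^2(\mathrm{MST}+\epsilon\Delta_0)$.

For sparse partitions, each of the two counts can double at most $\log_2n$ times. So $i=O(\log n)$, which bounds the diameters. After step 3, all free points are more than $r$ from $B_{i+1}$, so the clusters of a phase are separated. The remaining candidates are more than $r$ from $B_{i+2}$, so by induction the neighborhood of every candidate is entirely free. Hence the neighborhood of each candidate in $B_i$ does lie in $B_{i+1}$. By the stopping rule, each phase covers at least half of its candidates, and $O(\log n)$ phases suffice. ■

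**Analysis.** Each procedure makes $\tilde O(n)$ queries and updates. For sparse partitions this holds because a cluster costs $O(|B_{i+3}|)=O(|B_i|)$ operations, and $B_i$ stays removed for the rest of the phase. A query costs $\tilde O((n/m)\,d\sqrt m)$. An update rebuilds one block, and $m^C=O(\sqrt n)$. Taking $\gamma=1/(4C)$ and rescaling $\epsilon$, we obtain:

**Theorem 12.** In a $k$-growing symmetric norm, one can compute with high probability a sparse partition, and $(1+\epsilon)$-approximations to agglomerative clustering, MST, closest pair and bichromatic closest pair, in time
$$\tilde O\big(dn^{2-\gamma}+n^{3/2}d^{O(\log\log d)}\big),\qquad\gamma=\epsilon^{O(\log k)}.$$
In an Orlicz norm of exponent $p$, including $\ell_p$, the time is $\tilde O(dn^{2-\gamma})$ with $\gamma=\epsilon^{O(p)}$.

## 6 Lower bounds and matrix norms

A *distributional norm* is a sequence of symmetric norms, one on each $\mathbb R^d$, such that repeating every coordinate the same number of times leaves the norm unchanged. Any rearrangement invariant norm on $[0,1]$ gives an example, by restriction to step functions. We assume that the norm can be evaluated in time polynomial in $d$. The associated *matrix norm* of a $d\times d$ matrix is the norm of its vector of singular values.

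Call the factor $c$ *hard* for a norm if, for every $\gamma>0$, both of the following hold.

- Neither $c$-approximate agglomerative clustering nor $c$-approximate bichromatic closest pair can be solved in time $2^{o(d)}n^{2-\gamma}$.
- No $c$-approximate nearest neighbor structure has preprocessing time $2^{o(d)}n^{O(1)}$ and query time $2^{o(d)}n^{1-\gamma}$.

**Notation.** The *profile* of a vector is the sorted list of the absolute values of its coordinates. The profile of a matrix is the sorted list of its singular values.

A *$k$-gadget of ratio $c'$* consists of points $x_S$ for $S\subseteq[k]$, points $y_j$ for $j\in[k]$, and two profiles $z^-,z^+$ with $\|z^+\|\ge c'\|z^-\|>0$. We require that $x_S-y_j$ has profile $z^-$ if $j\notin S$, and has profile at least $z^+$, coordinatewise, if $j\in S$.

**Lemma 13.** Assume OVH. If a distributional norm, or its matrix norm, has $k$-gadgets of ratio $c'$ for every $k$, then every factor $c<c'$ is hard for it.

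**Proof.** It is enough to treat the two offline problems, since the blocks of Section 5 turn a nearest neighbor structure into a bichromatic closest pair algorithm. Suppose that one of them is solvable in time $2^{o(d)}n^{2-\gamma}$, with $\gamma\le1$. Choose $\delta>0$ with $(1-3\delta)c'>c$.

Take an Orthogonal Vectors instance with universe size $b\log n$. Apply Lemma 3 with a constant $T$ so large that Merlin has at most $n^{\gamma/2}$ messages. Repeat the rest of the protocol until its error is at most $\delta$. Bob's message then lies in $[k]$ for a constant $k$. Fix a $k$-gadget, of dimension $d_0$.

Sample $m=O(\log n)$ outcomes of the coins. By the Chernoff and union bounds, with high probability every intersecting pair is rejected on at least $(1-2\delta)m$ of them, for every message of Merlin.

For each message of Merlin we build one instance. A point consists of $m+1$ blocks of dimension $d_0$, which are placed along the diagonal in the matrix case. The last block is zero.

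- Each set of Alice gives a red point. Its $i$th block is $x_S$, where $S$ is the set of messages of Bob that she rejects on the $i$th outcome.
- Each set of Bob gives a blue point. Its $i$th block is $y_j$, where $j$ is his message on the $i$th outcome.

Put $\Delta=\|z^-\|$. If some pair is disjoint, then in one instance its two points are within distance $\Delta$.

Suppose that no pair is disjoint. Then the profile of every red–blue difference dominates $(1-2\delta)m$ or more copies of $z^+$, padded with zeros. A vector with $a$ blocks equal to $z^+$ and the others zero has norm at least $\frac a{m+1}\|z^+\|$, as we see by averaging over cyclic shifts of the blocks. So for large $n$ all red–blue distances are at least $(1-3\delta)\|z^+\|>c\Delta$. This proves the reduction for bichromatic closest pair.

For clustering we also connect each color class. Let $E$ be supported on the last block, with $\|E\|=\|z^+\|$. For each red point $x$, add red points along the segments from $x$ to $x+E$ and from $x+E$ to $E$, spaced at most $\Delta$ apart. Do the same for the blue points, using $-E$. All norms involved are bounded independently of $n$, so this adds $O(n)$ points.

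If some pair is disjoint, its instance is now connected at threshold $\Delta$. Otherwise consider any red–blue difference. Either it agrees with an original difference outside the last block, or its last block is $\lambda E$ with $\lambda\ge1$. In both cases its norm exceeds $c\Delta$, so every instance has at least two clusters.

The dimension is $d_0(m+1)=O(\log n)$. We have therefore solved Orthogonal Vectors in time $n^{2-\gamma/2+o(1)}$ for every $b$, contradicting OVH. ■

The first gadget below adapts the known encoding of disjointness in $\ell_\infty$ [14].

**Claim 14.** Fix a distributional norm.

1. Suppose there is no $k$ for which it is $k$-growing in all dimensions. Then it has $k$-gadgets of ratio $c'$ for all $k$ and all $c'<3$.
2. Let $z'$ be obtained from a nonzero vector $z\ge0$ by replacing both $z_1$ and $z_2$ with $\sqrt{(z_1^2+z_2^2)/2}$. Then the matrix norm has $k$-gadgets of ratio $\max(\|z\|/\|z'\|,\ \|z'\|/\|z\|)$ for all $k$.

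**Proof.** For (1), there is a nonzero $z$, in some dimension, with $\|z^{(k)}\|\le(3/c')\|z\|$. Otherwise the norm would be $k^i$-growing in all dimensions as soon as $(3/c')^i\ge2$.

Let $z^1,\dots,z^k$ be the disjoint copies of $z$. Put
$$x_S=2\sum_{i\in S}z^i,\qquad y_j=\sum_{i\ne j}z^i-z^j.$$
In $x_S-y_j$ every copy has coefficient $\pm1$, except that $z^j$ has coefficient 3 when $j\in S$. Take for $z^-$ and $z^+$ the profiles of $z^{(k)}$ and $3z$.

For (2), index a basis of $\mathbb R^{2^k}$ by $\omega\in\{0,1\}^k$. Let $X_j$ be the matrix that flips the $j$th bit of $\omega$, and let $Z_S$ be the diagonal matrix with entries $(-1)^{\sum_{i\in S}\omega_i}$. These matrices are symmetric and square to the identity. They anticommute if $j\in S$ and commute otherwise.

Put $a=(z_1+z_2)/2$ and $a'=(z_1-z_2)/2$. Then
$$(aZ_S-a'X_j)^2=\begin{cases}(a^2+a'^2)I,&j\in S,\\(a^2+a'^2)I-2aa'Z_SX_j,&j\notin S.\end{cases}$$
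In the first case all singular values of $aZ_S-a'X_j$ equal $\sqrt{(z_1^2+z_2^2)/2}$. In the second case $Z_SX_j$ is a symmetric involution of trace zero. So the singular values are $z_1$ and $z_2$, each with multiplicity $2^{k-1}$.

Let $x_S$ be $aZ_S$ followed by a diagonal block that holds every other coordinate of $z$ with multiplicity $2^{k-1}$. Let $y_j$ be $a'X_j$ followed by a zero block. The profile of $x_S-y_j$ is that of $z'$ if $j\in S$, and that of $z$ otherwise, repeated $2^{k-1}$ times. If $\|z'\|<\|z\|$, use the complement of $S$ in defining $x_S$. ■

Theorems 10 and 12, Lemma 13 and Claim 14(1) give the classification for vectors.

**Theorem 15.** Assume OVH. For a distributional norm, exactly one of the following holds.

1. For some $k$ it is $k$-growing in all dimensions. Then Theorems 10 and 12 apply for every $\epsilon$, and no factor above 1 is hard.
2. Every factor below 3 is hard.

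**Theorem 16.** Assume OVH. If the matrix norm of a distributional norm is not a multiple of the Frobenius norm in each dimension, then some factor $c>1$ is hard for it. For the Schatten $p$-norm, every factor below $2^{|1/2-1/p|}$ is hard.

**Proof.** Suppose that the replacement in Claim 14(2) never changes the norm. Apply it repeatedly to the largest and smallest coordinates of a vector $z\ge0$. The squares of the coordinates converge to their mean. By continuity $\|z\|$ is then a fixed multiple of $\|z\|_2/\sqrt d$, and the matrix norm is a multiple of the Frobenius norm.

In every other case Claim 14(2) gives gadgets of one ratio $c'>1$ for all $k$, and Lemma 13 applies. For the Schatten $p$-norm take $z=(1,0)$. ■

The lower bounds do not cover the total length of an MST or the monochromatic closest pair. We also do not know whether the factor $d^{O(\log\log d)}$ in Theorems 10 and 12 can be made polynomial for every growing norm.
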